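\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\va}{\bm a}
\newcommand{\vb}{\bm b}
\newcommand{\vh}{\bm h}
\newcommand{\vq}{\bm q}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vx}{\bm x}
\newcommand{\vz}{\bm z}
\newcommand{\vga}{\bm\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
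\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Worst-Case Error of the Lasso under Corrupted Non-Linear Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the error bound of Sun, Cui and Liu for the extended Lasso can be improved. We consider $m$ Gaussian measurements, a fixed link with centered sub-Gaussian output, and a deterministic corruption. We give an exact variational formula for the limiting worst-case error over all joint signal--corruption constraint sets whose tangent cone has Gaussian width at most $w\sqrt m$, both for convex and for arbitrary closed sets. This error is finite for $w^2<1/2$ and diverges as $w^2\uparrow1/2$. For convex sets it is asymptotic to $\kappa w$ as $w\to0$, where $\kappa$ is the smallest standard deviation of a Gaussian that dominates the non-linear residual in convex order. For convex sets it diverges like $(1-2w^2)^{-1}$ whenever the mean of the link is non-linear, but only like $(1-2w^2)^{-1/2}$ for a linear link with Gaussian noise. Thus, under corruption, the equivalence between non-linear and noisy linear measurements fails in the worst case by an unbounded factor.
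\end{abstract}

\section{Introduction}

A measuring device may distort all of its inputs and also suffer gross errors. Sun, Cui and Liu \cite{SCL} model this situation by
\begin{equation}\label{model}
y_i=f_i(\ip{\bm\Phi_i}{\vx^\star})+\sqrt m\,v_i^\star,\qquad i=1,\dots,m,
\end{equation}
where the $f_i$ are independent copies of a possibly random link $f$. They estimate the signal $\vx^\star\in\R^n$ and the corruption $\vv^\star\in\R^m$ by the $\TT$-Lasso
\begin{equation}\label{lasso}
\min_{\vx,\vv}\ \|\bm y-\bm\Phi\vx-\sqrt m\,\vv\|\quad\text{s.t. }(\vx,\vv)\in\TT .
\end{equation}
For a standard normal $g$, put
\[
\mu=\E[f(g)g],\qquad Z=f(g)-\mu g,\qquad \sigma^2=\E Z^2,\qquad \psi=\|f(g)\|_{\psi_2}.
\]
Let $\omega$ be the Gaussian width of the tangent cone of $\TT$ at $(\mu\vx^\star,\vv^\star)$. Let $\err$ be the supremum of the distances from this point to the solutions of \eqref{lasso}, or zero if there is no solution. Theorem 1 of \cite{SCL} states that, up to a deviation term,
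\begin{equation}\label{old}
m\ge C\omega^2\quad\Longrightarrow\quad \err\le C(\sigma+\psi+|\mu|)\,\omega/\sqrt m .
\end{equation}

Much more is known without corruption. Plan and Vershynin \cite{PV} obtain the coefficient $\sigma$ in front of the width. Thrampoulidis, Abbasi and Hassibi \cite{TAH} show that the regularized Lasso has the same limiting error as under the linear link $\mu t$ with $\mathcal N(0,\sigma^2)$ noise. For convex constraints they state the bound $\sigma\omega/\sqrt{m-\omega^2}$, which is the sharp bound of the linear theory \cite{OTH}. With corruption, linear measurements and separate constraints on $\vx$ and $\vv$, the recovery threshold is $m\approx\omega^2$ \cite{FM,ZLL,SCL2}. Later work on non-linear measurements with corruption or demixing \cite{SCL3,CLDN,Tak} gives upper bounds with unspecified constants.

We ask for the best bound of the form \eqref{old}, that is, the best bound that depends only on $f$ and on $\omega^2/m$. Our assumptions are essentially those of \cite{SCL}:
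\begin{itemize}
\item Measurements: the rows $\bm\Phi_i\sim\mathcal N(0,\bm I_n)$ are independent of each other and of the $f_i$.
\item Link: $f(g)$ is centered and sub-Gaussian, and $\sigma>0$. The link is fixed as $m\to\infty$.
\item Instance: the dimension $n$, the unit vector $\vx^\star$, the vector $\vv^\star$ and the closed set $\TT\ni(\mu\vx^\star,\vv^\star)$ are deterministic. They may depend on $m$ in any way.
\end{itemize}
We determine this best bound in the limit $m\to\infty$, for every link and every $w=\lim\omega/\sqrt m\in(0,1/\sqrt2)$. Its main features are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|ccc}
 & w\to0 & w\uparrow1/\sqrt2 & \text{linear link, Gaussian noise}\\\hline
\text{convex }\TT & (\kappa+o(1))w & (\sqrt2\chi+o(1))/(1-2w^2) & \sigma w/\sqrt{(1-w^2)(1-2w^2)}\\
\text{closed }\TT & (2\kappa+o(1))w & (\sqrt2\sigma+o(1))/(1-2w^2) & 2\sigma w/(1-2w^2)
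\end{array}
\]
The parameters $\kappa$ and $\chi$ are defined in Section III. We have $\kappa>\sigma$ unless $Z$ is Gaussian, and $\chi>0$ unless $\E[f(g)\mid g]$ is linear. We also prove a finite-sample version of \eqref{old} with the optimal leading constant and the optimal threshold $m>2\omega^2$.

These results concern the program \eqref{lasso}, not all estimators. The extremal sets are tailored to $f$ and in general are not products of a signal set and a corruption set.

\section{Preliminaries}

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product of vectors, and also for the $L^2$ norm and inner product of random variables. The unit ball and sphere are $\BB$ and $\mathbb S$, and $C,C_1,C_2$ are absolute constants.

\subsection{Convex Geometry}
Let $\KK=\TT-(\mu\vx^\star,\vv^\star)$, and let $\DD$ be the closure of the cone $\{t\vu:t\ge0,\ \vu\in\KK\}$. For a standard Gaussian vector $\bm G$, set
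\[
\omega=\E\sup_{\vu\in\DD\cap\BB}\ip{\bm G}{\vu},\qquad \omega_t(\KK)=\E\sup_{\vu\in\KK\cap t\BB}\ip{\bm G}{\vu}.
\]
By the Gaussian Poincar\'e inequality, the first supremum has second moment at most $\omega^2+1$. The set $\KK$ is \emph{star shaped} if $\theta\KK\subset\KK$ for all $0\le\theta\le1$.

Put $\bm A=[\bm\Phi,\sqrt m\bm I_m]$ and $z_i=f_i(\ip{\bm\Phi_i}{\vx^\star})-\mu\ip{\bm\Phi_i}{\vx^\star}$. The error vectors of \eqref{lasso} are the minimizers of
\[
\ell(\vu)=\|\vz-\bm A\vu\|/\sqrt m\qquad\text{over }\vu=(\va,\vb)\in\KK .
\]

\subsection{High-Dimensional Probability}
Let $Q_X$ denote the quantile function of $X$. For $B\in L^2$ define
\[
W(B)=\int_0^1Q_BQ_g,\qquad I(p)=\int_{1-p}^1Q_g .
\]
Thus $W(B)$ is the largest value of $\E[BG]$ over all couplings of $B$ with a standard normal $G$. It satisfies $0\le W(B)\le\|B\|$. It is $1$-Lipschitz in the quadratic Wasserstein distance $\mathsf W_2$, and it is unchanged when a constant is added to $B$. The function $I$ is concave, and $W(1_E)=I(\PP(E))$.

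We write $X\preceq Y$ (\emph{convex order}) if $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$.

\begin{fact}[{\cite{Str}, \cite[Section 3.A]{SS}}]\label{cx}
For integrable $X,Y$ with equal means, the following are equivalent: (i) $X\preceq Y$; (ii) $\int_{1-p}^1Q_X\le\int_{1-p}^1Q_Y$ for all $p\in(0,1)$; (iii) there is a coupling with $\E[Y\mid X]=X$.
\end{fact}

In particular, $B'\preceq B$ implies $W(B')\le W(B)$ and $|\E B|\le\|B'\|\le\|B\|$. Let $d(B)=\E|B-\operatorname{med}B|$, so that $\E|B-\E B|\le2d(B)$. Averaging $Q_B$ over each half of $(0,1)$ shows that
\begin{equation}\label{two}
B^\flat:=\E B+d(B)\sign(g)\preceq B,\qquad W(B^\flat)=\sqrt{2/\pi}\,d(B).
\end{equation}

Fix a standard probability space $\Omega$ carrying independent $f,g,g'$, with $g,g'$ standard normal. Let $\HH=\operatorname{span}(g,g')$. Then $Z$ is centered and orthogonal to $\HH$. For a random variable $X$ we write $\vec X=(X_1,\dots,X_m)/\sqrt m$, where $X_i$ is its value on the $i$th of $m$ independent copies of the underlying space. We use Gaussian concentration and the Bernstein and Efron--Stein inequalities in their standard forms \cite{BLM,Ver}.

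\subsection{A Useful Tool}
\begin{fact}[Gaussian min--max inequality, \cite{Gor,TOH}]\label{gordon}
Let $i$ and $j$ range over compact metric spaces, and let $\va_i\in\R^n$, $\vq_j\in\R^m$ and $\phi_{ij}\in\R$ depend continuously on them. Let $\bm M,\vh,\vh'$ have independent standard normal entries. Then, for every $t$,
\[
\PP\Big\{\min_i\max_j\,[\ip{\vq_j}{\bm M\va_i}+\phi_{ij}]\le t\Big\}
\le2\,\PP\Big\{\min_i\max_j\,[\|\va_i\|\ip{\vh}{\vq_j}+\|\vq_j\|\ip{\vh'}{\va_i}+\phi_{ij}]\le t\Big\}.
\]
\end{fact}
This is usually stated with the vectors themselves as indices, and the proof is the same. After $g\|\va_i\|\|\vq_j\|$ is added to the first process, the covariances differ by $(\|\va_i\|\|\va_{i'}\|-\ip{\va_i}{\va_{i'}})(\|\vq_j\|\|\vq_{j'}\|-\ip{\vq_j}{\vq_{j'}})$. One applies Gordon's comparison theorem and conditions on $g\le0$. The use of this inequality in both directions for convex problems is due to \cite{Sto,TOH}.

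\section{Main Results}

Besides $\mu$ and $\sigma$, we need two parameters of the link:
\begin{align}
\text{Tail term:}\quad&\kappa=\min\{c\ge0:Z\preceq cg\}=\sup_{0<p<1}\frac1{I(p)}\int_{1-p}^1Q_Z,\label{kappa}\\
\text{Shape term:}\quad&\chi=\sup\big\{\ip{\varrho(G)}{G}\ip{\varrho(G)}{Z}:\ G=\pm g,\ \varrho\text{ nondecreasing},\ \|\varrho(G)\|\le1\big\}.\notag
\end{align}
We have $\kappa\ge\sigma$, with equality only if $Z$ is Gaussian, by Fact \ref{cx}(iii). Moreover $\kappa$ is within absolute constant factors of $\|Z\|_{\psi_2}$ (see \cite{vH}), so $\kappa\le C(\psi+|\mu|)$.

The worst case is described by an optimization over scalar random variables.

\begin{definition}
A \emph{profile} is a triple $P=(H,B,\xi)$ with $H\in\HH$, $B\in L^2(\Omega)$ and $\xi\ge0$, whose \emph{size} $r(P)=(\|H\|^2+\|B\|^2)^{1/2}$ is positive. Write $Y=Z-H$, $R=Y-B$ and $\hat R=R/\|R\|$. The profile is \emph{feasible} if $\|R\|\le\sigma+\xi$. It is \emph{stationary} if one of the following holds:
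\begin{itemize}
\item[(I)] $\|R\|\le\xi$;
\item[(II)] $B$ and $R$ are nondecreasing functions of $Y$, and $0<\|R\|\le\xi+\ip{\hat R}{Z}$.
\end{itemize}
Its \emph{width} and \emph{convex width} are, with $0/0=0$,
\[
w(P)=\frac{W(B)+\xi}{r(P)},\qquad w_c(P)=\sup_{B'\preceq B}\frac{W(B')+\xi}{(\|H\|^2+\|B'\|^2)^{1/2}} .
\]
\end{definition}

Informally, $H$ and $B$ are typical entries of $\bm\Phi\va$ and $\sqrt m\,\vb$, and $\xi$ is the amount of residual that $\va$ removes by adapting to $\bm\Phi$. Define
\begin{align*}
\EE(w)&=\lim_{w'\downarrow w}\ \sup\{r(P):P\text{ feasible},\ w(P)\le w'\},\\
\EE_c(w)&=\lim_{w'\downarrow w}\ \sup\{r(P):P\text{ stationary},\ w_c(P)\le w'\}.
\end{align*}

\begin{theorem}[Exact worst-case error]\label{T1}
Let $0<w<1/\sqrt2$. Then $\EE(w)$ and $\EE_c(w)$ are finite. Every sequence of instances with $\limsup\omega/\sqrt m\le w$ satisfies
\[
\PP\{\err>\EE(w)+\epsilon\}\to0\qquad\text{for all }\epsilon>0,
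\]
and for some such sequence, with $\TT$ compact, $\err\to\EE(w)$ in probability. Among instances with convex $\TT$, both statements hold with $\EE_c(w)$ in place of $\EE(w)$.
\end{theorem}

\begin{theorem}[Finite-sample bound]\label{T2}
Let $s\ge1$ and $\bar\omega=\omega+Cs$, and suppose that $m>2\bar\omega^2$. If $\KK$ is star shaped, then with probability at least $1-Ce^{-s^2}$,
\begin{equation}\label{new}
\err\le\frac{\kappa\,\bar\omega\sqrt m}{(\sqrt{m-\bar\omega^2}-\bar\omega)^2}.
\end{equation}
For arbitrary $\KK$, the bound holds with an extra factor $2$. For star shaped $\KK$ and $t>0$, one may instead take $\bar\omega=\omega_t(\KK)/t+Cs$, provided the right side is replaced by its maximum with $t$.
\end{theorem}

\begin{theorem}[Evaluation of the worst case]\label{T3}
\leavevmode
\begin{itemize}
\item[(a)] For $0<w<1/\sqrt2$,
\[
\EE_c(w)\ge\frac{\sigma w}{\sqrt{(1-w^2)(1-2w^2)}},\qquad \EE(w)\ge\frac{2\sigma w}{1-2w^2}.
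\]
Both are equalities when $f(t)$ is $\mu t$ plus independent $\mathcal N(0,\sigma^2)$ noise.
\item[(b)] As $w\to0$, $\EE_c(w)/w\to\kappa$ and $\EE(w)/w\to2\kappa$.
\item[(c)] As $w\uparrow1/\sqrt2$, $(1-2w^2)\EE_c(w)\to\sqrt2\chi$ and $(1-2w^2)\EE(w)\to\sqrt2\sigma$. Moreover, $\chi=0$ if and only if $\E[f(g)\mid g]=\mu g$ almost surely.
\end{itemize}
\end{theorem}

\begin{remark}[Relation to results in \cite{SCL}]
Theorem \ref{T2} sharpens the width terms in both theorems of \cite{SCL}. By Theorem \ref{T3}, neither the coefficient $\kappa$ nor the constant $2$ in $m>2\bar\omega^2$ can be lowered, for any link, even for convex sets. If $f$ is bounded, letting $p\to0$ in \eqref{kappa} gives $\kappa\ge|\mu|$. For clipping at a level tending to infinity we have $\sigma\to0$ and $\mu\to1$. So the term $\psi+|\mu|$ in \eqref{old} cannot be dropped, even for a saturating amplifier.
\end{remark}

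\begin{remark}[Relation to noisy linear measurements]
By Theorem \ref{T3}(a), the noisy linear model has the smallest worst-case error among links with a given $\sigma$. By (c), every link with non-linear mean has a different blow-up exponent over convex sets. For example, $f=\sign$ has $\chi\ge\mu\sigma^2>0$, as the choice $\varrho=\sign$ shows. Hence the equivalence of \cite{TAH} does not extend to \eqref{lasso}, even up to a constant depending on $f$.
\end{remark}

\begin{remark}[Relation to corrupted sensing and comparison theorems]
Inequality \eqref{rsv} below is an explicit Gaussian form of the restricted singular value bound of \cite{CL}. The threshold $2\omega^2$ is consistent with the threshold $\omega^2$ of \cite{FM,ZLL,SCL2}, which concerns product cones. The quantity $W$ is a case of Fernique's functional. Its realization as the width of a set of permutations, used in Lemma \ref{L1}, appears in the work of J.~Liu \cite{Liu}. Van Handel \cite{vH} formulated sub-Gaussian comparison through convex order. We need that comparison only for independent coordinates, where it is elementary.
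\end{remark}

\section{Proofs of Main Results}

Theorem \ref{T1} rests on two lemmas. The first turns a profile into a constraint set. The second extracts a profile from any constraint set on which the error is large.

\begin{lemma}\label{L1}
If $P$ is feasible and $w(P)<w'$, there are instances with $\TT$ compact, $\limsup\omega/\sqrt m\le w'$ and $\err\to r(P)$ in probability. If $P$ is stationary and $w_c(P)<w'\le3/4$, the same holds with $\TT$ compact and convex.
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.} Choose $\xi'>\xi$ so that $(H,B,\xi')$ still has width, respectively convex width, below $w'$. In the convex case this is possible because the denominators in $w_c$ are at least $(\|H\|^2+(\E B)^2)^{1/2}$. This number is positive, since otherwise \eqref{two} would give $w_c(P)\ge\sqrt{2/\pi}>3/4$. If $\|R\|>\xi$, we also require $\xi'<\|R\|$.

Write $H=\alpha_0g+\alpha_1g'$. Take $n=m^2+2$ and $\vx^\star=\bm e_1$, and identify the first two columns of $\bm\Phi/\sqrt m$ with $\vec g$ and $\vec g\,'$. Let $\Pi$ be the set of coordinate permutations of the vector with entries $\sqrt m\int_{(i-1)/m}^{i/m}Q_B$, $i\le m$. Put
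\[
\UU=\{((\alpha_0,\alpha_1,\bm d),\vb):\ \bm d\in\R^{m^2},\ \|\bm d\|\le\xi'/\sqrt m,\ \vb\in\Pi\}.
\]
Take $\KK=\{\bm 0\}\cup\UU$ in the first case, and its convex hull in the second. For $\vb\in\conv\Pi$, let $B_{\vb}$ have the empirical law of the entries of $\sqrt m\,\vb$. Then $\|B_{\vb}\|=\|\vb\|$, and $B_{\vb}\preceq B$ by Jensen's inequality. For $\vb\in\Pi$ this law tends to that of $B$ in $\mathsf W_2$. So all points of $\UU$ have norm $r(P)+o(1)$.

\textbf{Step 2: Width.} Split $\bm G$ into blocks $\bm G_1,\bm G_2,\bm G_3$ of lengths $2,m^2,m$. Let $\Delta_m$ be the $\mathsf W_2$ distance from the empirical law of $\bm G_3$ to $\mathcal N(0,1)$, so that $\E\Delta_m\to0$. For nonzero $\vu\in\conv\UU$, the rearrangement inequality gives
\[
\frac{\ip{\bm G}{\vu}}{\sqrt m\,\|\vu\|}\le\frac{\|\bm G_1\|}{\sqrt m}+\Delta_m+\frac{W(B_{\vb})+\xi'\|\bm G_2\|/m}{(\|H\|^2+\|B_{\vb}\|^2)^{1/2}} .
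\]
Since $\|\bm G_2\|/m\to1$ in $L^1$, we get $\limsup\omega/\sqrt m\le w'$ in both cases.

\textbf{Step 3: Error.} All $o(1)$ terms in this step are in probability. The last $m^2$ columns of $\bm\Phi/\sqrt m$ form a matrix whose $m$ singular values are all $(1+o(1))\sqrt m$. It maps the ball of vectors $\bm d$ onto a set lying between two centered balls of radius $\xi'+o(1)$. Let $\vb^*\in\Pi$ be ordered like $\vec B$, so that $\|\vb^*-\vec B\|=o(1)$. Using $\vb^*$ we obtain
\begin{equation}\label{minU}
\min_{\UU}\ell\le(\|R\|-\xi')_++o(1).
\end{equation}
In the first case, $(\|R\|-\xi')_+<\sigma$ while $\ell(\bm 0)\to\sigma$. So with probability tending to one all solutions lie in $\UU$.

In the convex case with (I), we have $\|R\|<\xi'$. So with probability tending to one some point of $\UU$ has zero loss and is a solution. No point of $\KK$ has norm above $r(P)+o(1)$.

It remains to treat (II) with $\xi<\xi'<\|R\|$. Order $\vb^*$ like $\vec Y$, hence like both $\vec B$ and $\vec R$. By rearrangement, $\ip{\vec R}{\vb}\le\ip{\vec R}{\vb^*}=\ip RB+o(1)$ for all $\vb\in\conv\Pi$. Write a solution as $\theta\vu$ with $\theta\in[0,1]$ and $\vu=(\va,\vb)\in\conv\UU$, and put $\bm\rho=\vec Z-\theta(\vec H+\vb)$. Condition (II) says that $\ip{\hat R}{H+B}\ge-\xi$. Hence
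\[
\|\bm\rho\|\ge\frac{\ip{\vec R}{\bm\rho}}{\|\vec R\|}\ge\ip{\hat R}{Z-\theta(H+B)}-o(1)\ge\|R\|-(1-\theta)\xi-o(1).
\]
On the other hand, \eqref{minU} gives $\|\bm\rho\|-\theta\xi'\le\|R\|-\xi'+o(1)$. Therefore $(1-\theta)(\xi'-\xi)\le o(1)$, and so $\theta\to1$. Both $\|\bm\rho\|$ and $\ip{\vec R}{\bm\rho}/\|\vec R\|$ then tend to $\|R\|$. Thus $\|\bm\rho-\vec R\|\to0$ and $\|\vb-\vec B\|\to0$, and the solution has norm $r(P)+o(1)$.
\end{proof}

\begin{lemma}\label{L2}
Let $0<w<1/\sqrt2$ and $r>0$. Suppose that a sequence of instances has $\limsup\omega/\sqrt m\le w$ and $\limsup\PP\{\err>r\}>0$. Then $r\le\EE(w)$. If the sets $\TT$ are convex, then $r\le\EE_c(w)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Apply Theorem \ref{T2}, which is proved independently below, with $s=m^{1/4}$ to the instances of Lemma \ref{L1}. This gives
\begin{equation}\label{fin}
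\max\{\EE_c(w),\EE(w)/2\}\le\kappa w/(\sqrt{1-w^2}-w)^2<\infty .
\end{equation}
The upper bounds on $\err$ are Lemma \ref{L2}. For attainment, choose feasible profiles $P_k$ with $w(P_k)<w+1/k$ and $r(P_k)\to\EE(w)$. At sample size $m$, use the instance that Lemma \ref{L1} provides for $P_{k(m)}$, where $k(m)\to\infty$ slowly enough. The convex case is the same with stationary profiles and $w_c$.\qed

\subsection{Proof of Theorem \ref{T2}}
\textbf{Step 1: Problem reduction.} An error vector $\hat\vu$ satisfies $\ell(\hat\vu)\le\ell(\bm 0)$, so $\|\bm A\hat\vu\|^2\le2\ip{\bm A\hat\vu}{\vz}$. If $\KK$ is star shaped, then $\ell(\theta\hat\vu)^2$ is minimized over $[0,1]$ at $\theta=1$. Differentiating there removes the factor $2$. Let $\UU=\DD\cap\mathbb S$, or $\UU=t^{-1}\KK\cap\mathbb S$ in the local version. Then $\hat\vu/\|\hat\vu\|\in\UU$ whenever $\hat\vu\ne\bm 0$, respectively $\|\hat\vu\|>t$. It suffices to show that, with the stated probability, all $\vu\in\UU$ satisfy
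\begin{align}
\|\bm A\vu\|&\ge\sqrt{m-\bar\omega^2}-\bar\omega,\label{rsv}\\
\ip{\bm A\vu}{\vz}&\le\kappa\bar\omega\sqrt m.\label{mult}
\end{align}
In the local version, read $\omega_t(\KK)/t$ for $\omega$ below.

Let $N(\bm X)=\sup_{\vu\in\UU\cup\{\bm 0\}}\ip{\bm X}{\vu}$, a convex $1$-Lipschitz function. Suppose that $\bm X$ has independent coordinates, each $\preceq g$. Zero coordinates are allowed. Replacing one coordinate at a time gives $\E e^{\lambda N(\bm X)}\le\E e^{\lambda N(\bm G)}\le e^{\lambda\omega+\lambda^2/2}$ for $\lambda\ge0$. Hence
\begin{equation}\label{dom}
\PP\{N(\bm X)>\omega+2s\}\le e^{-s^2}.
\end{equation}
The same argument gives $\PP\{\|\vz\|>\kappa(\sqrt m+2s)\}\le e^{-s^2}$.

\textbf{Step 2: Proof of \eqref{rsv}.} By Fact \ref{gordon}, with $\vq$ ranging over the sphere, it suffices to bound
\[
\big\|\sqrt m\,\vb-\|\va\|\vh\big\|-\ip{\vh'}{\va}
\]
from below on $\UU$. Put $\hat\vh=\vh/\|\vh\|$ and $p=\ip{\hat\vh}{\vb}_+$. Apply \eqref{dom} to $(\vh',\vh)$, $(\vh',\bm 0)$ and $(\bm 0,\vh)$, and use the concentration of $\|\vh\|$. Outside an event of probability $C_1e^{-s^2}$, all $\vu\in\UU$ satisfy
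\[
\|\vh-\sqrt m\,\hat\vh\|\le C_1s,\qquad\sqrt m\,p+\ip{\vh'}{\va}_+\le\omega+C_1s .
\]
Since $\|\va\|^2=1-\|\vb\|^2\le1-p^2$, we have
\[
\big\|\vb-\|\va\|\hat\vh\big\|^2\ge1-2p\sqrt{1-p^2}=(\sqrt{1-p^2}-p)^2 .
\]
So the quantity to be bounded is at least $\sqrt{m-mp^2}-\omega-2C_1s$. This exceeds $\sqrt{m-\bar\omega^2}-\bar\omega$ when $C>2C_1$.

\textbf{Step 3: Proof of \eqref{mult}.} Write $\va=a_0\vx^\star+\va_\perp$ with $\va_\perp\perp\vx^\star$. Then
\[
\ip{\bm A\vu}{\vz}=a_0\ip{\bm\Phi\vx^\star}{\vz}+\|\vz\|\ip{\vh'}{\va_\perp}+\sqrt m\ip{\vz}{\vb},
\]
where $\vh'$ is standard Gaussian on the orthogonal complement of $\vx^\star$ and independent of $\vz$. We have $\E[gZ]=0$, $\|Z\|_{\psi_2}\le2\kappa$ and $s\le\sqrt m$. So Bernstein's inequality bounds the first term by $C_2\kappa s\sqrt m$ with probability at least $1-2e^{-s^2}$.

Let $L=1+2s/\sqrt m$. When $\|\vz\|\le\kappa L\sqrt m$, the vector $(\|\vz\|\vh',\sqrt m\,\vz)/(\kappa L\sqrt m)$ is a convex combination of $(\vh',\vz/(\kappa L))$ and $(\bm 0,\vz/(\kappa L))$. Both satisfy \eqref{dom}. Hence the last two terms sum to at most $\kappa\sqrt m\,L(\omega+2s)\le\kappa\sqrt m(\omega+4s)$. A union bound completes the proof.\qed

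\subsection{Proof of Theorem \ref{T3}}
Stationary profiles are feasible, and $w(P)\le w_c(P)$. We also use
\begin{equation}\label{easy}
\|R\|^2=\sigma^2+r(P)^2-2\ip BY,\qquad\text{and}\qquad w_c(P)\le\|B\|/r(P)\ \text{ if }\xi=0 .
\end{equation}
The second statement follows from $W(B')\le\|B'\|\le\|B\|$. Below, $r=r(P)$.

\textbf{Step 1: Lower bounds in (a).} Take $H=\alpha g'$ and $s=\|Y\|=\sqrt{\sigma^2+\alpha^2}$. Take $\xi=0$ and $B=tY/s$ with $0<t<s$. Then $\|R\|=s-t$ and $\ip{\hat R}Z=\sigma^2/s$, and both widths are at most $w:=t/r$.

For $t=s-\sigma$ the profile is feasible and $r^2=2t(t+\sigma)$. That is, $r=2\sigma w/(1-2w^2)$. For $t=s-\sigma^2/s$ it is stationary, with $r^2=t(t+s)$ and $\sigma^2=s(s-t)$. Then $s=r(1-w^2)/w$, and so $\sigma^2=r^2(1-w^2)(1-2w^2)/w^2$. In both cases $w$ takes every value in $(0,1/\sqrt2)$ as $\alpha$ ranges over $(0,\infty)$.

\textbf{Step 2: Equality in (a).} Now $(Z,g,g')$ is jointly Gaussian. Take a profile with $w:=w(P)<1/\sqrt2$, and put $s=\|Y\|$, $t=\ip BY/s$ and $T=rw$. Since $Y/s$ is standard normal,
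\[
|t|+\xi\le T,\qquad|s-t|\le\|R\|,\qquad\|R\|^2=\sigma^2+r^2-2st .
\]
If $P$ is feasible, then $s\le\sigma+T$ and $r^2\le2st+2\sigma\xi+\xi^2\le2T(T+\sigma)$. Thus $r\le2\sigma w/(1-2w^2)$.

Let $P$ be stationary, and put $k=\sigma^2/s\le s$. In case (II), $R$ is a function of $Y$ and $\E[Z\mid Y]=kY/s$, so $\ip RZ=k(s-t)$. In both cases it follows that
\[
\|R\|\le\xi+k,\qquad\|R\|^2\le\xi(\xi+k)+k(s-t).
\]
The first inequality gives $s-k\le T$. The second gives $r^2\le t(2s-k)+\xi(\xi+k)\le T(T+s)$. Hence $s\ge r(1-w^2)/w$, and
\[
\sigma^2=sk\ge s(s-T)\ge r^2(1-w^2)(1-2w^2)/w^2 .
\]
Both bounds on $r$ are increasing and continuous in $w$, which proves (a).

\textbf{Step 3: Proof of (b).} The upper bounds follow from \eqref{fin}. Fix $0<c<\kappa$. The function $p\mapsto\int_{1-p}^1Q_Z-cI(p)$ is positive somewhere, and it is convex on every interval where $Q_Z(1-p)$ is constant. So it is positive at some $p=\PP(E)$ with $E=\{Z>\tau\}$ or $E=\{Z\ge\tau\}$. This means that $\ip{1_E}Z>cW(1_E)$. By approximating $1_E$ in $L^2$ and centering, we obtain a centered, nondecreasing, Lipschitz function $X$ of $Z$ with $\ip XZ>cW(X)>0$.

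For small $r$, take $H=0$, $\xi=0$ and $B=tX+\sqrt{r^2-t^2\|X\|^2}$. If $t=r^2/(2\ip XZ)$, the profile is feasible by \eqref{easy}. If $t=r^2/\ip XZ$, then $\ip RB=0$, and $R=Z-B$ is nonzero and nondecreasing in $Z$ for small $r$. So (II) holds. In either case both widths are at most $tW(X)/\E B=(1+o(1))\,tW(X)/r$ as $r\to0$, and this bound is continuous in $r$. Therefore $\liminf\EE(w)/w\ge2c$ and $\liminf\EE_c(w)/w\ge c$.

\textbf{Step 4: Upper bounds in (c).} By (a), it suffices to bound $r(1-2w(P)^2)$ along sequences of feasible, respectively stationary, profiles with $r\to\infty$ and $w(P)\le1/\sqrt2$. Write $H=-\alpha G$ with $\alpha\ge0$ and $G$ a unit vector of $\HH$. Put $e=\ip RG$ and $h=\ip BG=\alpha-e$. Then $|h|+\xi\le rw(P)\le r/\sqrt2$. Splitting $B$ along $G$ and its orthogonal complement gives
\[
r^2=h^2+\|hG-Z+R\|^2\le h^2+(|h|+\xi+2\sigma)^2\le(r/\sqrt2-\xi)^2+(r/\sqrt2+2\sigma)^2 .
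\]
Since $\xi\le r/\sqrt2$, this forces $\xi=O(1)$, and hence $\|R\|=O(1)$. Consequently $r^2=2\alpha^2-2\alpha e+O(1)$, while $rw(P)\ge\alpha-e+\xi$. It follows that
\begin{equation}\label{edge}
r(1-2w(P)^2)\le\sqrt2\,(e-2\xi)+o(1).
\end{equation}
Feasibility gives $e-\xi\le\sigma$, which proves the upper bound for $\EE$.

In case (I), $e-\xi\le0$. In case (II), $e-\xi\le\ip{\hat R}G_+\ip{\hat R}Z$, and $\hat R$ is a nondecreasing function of $Y/\alpha=G+Z/\alpha$. Pass to a subsequence along which $G\to G_*$ in $\HH$ and, by Helly's theorem, these functions converge pointwise to a nondecreasing extended-real function $\varrho$. Almost surely $G_*$ is a continuity point of $\varrho$. So $\hat R\to\varrho(G_*)$ almost surely. As $\|\hat R\|=1$, the convergence is also weak in $L^2$, and $\|\varrho(G_*)\|\le1$.

By \eqref{edge}, it remains to show that $\ip{\varrho(G_*)}{G_*}\ip{\varrho(G_*)}Z\le\chi$. We may center $\varrho$ and assume that the product is positive. Choose $G_0=\pm g$ with $c=\ip{G_*}{G_0}\ge0$. Then $c>0$, since $g'$ is independent of $Z$. The variable $c^{-1}\E[\varrho(G_*)\mid g]$ is a nondecreasing function of $G_0$. Its $j$th Hermite coefficient is $c^{j-1}$ times that of $\varrho$, for $j\ge1$. So it has norm at most one, and its inner product with $G_0$ is $\ip{\varrho(G_*)}{G_*}$. Its inner product with $Z$ is $c^{-1}\ip{\varrho(G_*)}Z$. The claim follows.

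\textbf{Step 5: Lower bounds in (c).} For $\EE$, use (a). For $\EE_c$ we may assume $\chi>0$. By approximation, the supremum defining $\chi$ can be restricted to bounded Lipschitz $\varrho$ with $\|\varrho(G)\|=1$ and with both factors positive. Fix such $\varrho$ and $G$, and let $0<s<\ip{\varrho(G)}Z$. Take
\[
H=-\alpha G,\qquad B=Y-s\varrho(Y/\alpha),\qquad\xi=0 .
\]
As $\alpha\to\infty$, $R=s\varrho(Y/\alpha)\to s\varrho(G)$ in $L^2$. So (II) holds for large $\alpha$. Also $\|B\|^2=\alpha^2-2\alpha\ip RG+O(1)$. By \eqref{easy} the convex width is at most $w:=\|B\|/r$. This is continuous in $\alpha$ and tends to $1/\sqrt2$ from below, and
\[
r(1-2w^2)=(\alpha^2-\|B\|^2)/r\to\sqrt2\,s\ip{\varrho(G)}G .
\]
Taking the supremum over $s$, $\varrho$ and $G$ gives the lower bound $\sqrt2\chi$.

Finally, $\E[Z\mid g]=0$ clearly gives $\chi=0$. Otherwise $\E[Z1_{g>\tau}]\ne0$ for some $\tau$. If this number is positive, take $G=g$ and $\varrho(G)=1_{g>\tau}$. If it is negative, take $G=-g$ and $\varrho(G)=1_{g<\tau}$. In both cases $\chi>0$.\qed

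\section{Conclusion}
For each admissible link we have found the best asymptotic error bound for the $\TT$-Lasso that depends on the constraint set only through $\omega^2/m$. The optimal sampling constant is $2$, and for convex sets the optimal noise coefficient is $\kappa$. Over convex sets, a non-linear mean link doubles the blow-up exponent of the noisy linear model. We have not determined the exact curve for product sets, or for star shaped sets measured by local Gaussian width.

\appendices
\section{Proof of Lemma \ref{L2}}

\subsection{Auxiliary Definitions and Facts}
Write $\va=a_0\vx^\star+\va_\perp$, and identify $(\bm\Phi\vx^\star,\vz)/\sqrt m$ with $(\vec g,\vec Z)$. Then
\[
\ell(\vu)=\max_{\vq\in\BB}\ip{\vq}{\vec Z-a_0\vec g-\vb-\bm\Gamma\va_\perp},
\]
where $\bm\Gamma$ is independent of $(\vec g,\vec Z)$ and has independent $\mathcal N(0,1/m)$ entries. Let $\vga\sim\mathcal N(0,\bm I/m)$ be an independent vector in the orthogonal complement of $\vx^\star$, and put
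\[
\mathsf A(\vu,\vq)=\big\langle\vq,\ \vec Z-a_0\vec g-\|\va_\perp\|\vec g\,'-\vb\big\rangle-\|\vq\|\ip{\vga}{\va_\perp}.
\]
For compact $\cS$, Fact \ref{gordon}, applied conditionally on $(\vec g,\vec Z)$, gives
\begin{align}
\PP\{\min\nolimits_{\cS}\ell\le t\}&\le2\,\PP\{\min\nolimits_{\vu\in\cS}\max\nolimits_{\vq\in\BB}\mathsf A\le t\},\label{G1}\\
\PP\{\min\nolimits_{\cS}\ell\ge t\}&\le2\,\PP\{\max\nolimits_{\vq\in\BB}\min\nolimits_{\vu\in\cS}\mathsf A\ge t\}\qquad\text{if $\cS$ is convex}.\label{G2}
\end{align}
For \eqref{G2}, first exchange the minimum and maximum in $\min_{\cS}\ell$ by the minimax theorem, and then change signs.

For $Y\in Z+\HH$ and $s>0$, define
\[
F_s(\vu;Y)=\frac{\|\vec Y-\vb\|^2}{2s}+\frac s2-\ip{\vga}{\va_\perp},\qquad M_s(\cS,Y)=\min_{\vu\in\cS}F_s(\vu;Y).
\]
For $x\ge0$ we have
\begin{equation}\label{sq}
0\le\frac{x^2}{2s}+\frac s2-x=\frac{(s-x)^2}{2s}.
\end{equation}
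The right side is at most $\eta/2$ when $s$ is the least positive multiple of $\eta$ with $s\ge x$.

\begin{lemma}\label{conc}
Fix $Y$, $s$ and $r$. For any deterministic nonempty compact sets $\cS=\cS_m\subset r\BB$, we have $M_s(\cS,Y)-\E M_s(\cS,Y)\to0$ in probability.
\end{lemma}
\begin{proof}
We have $M_s=\|\vec Y\|^2/(2s)+s/2-J$, where
\[
J=\max_{\vu\in\cS}\big[\ip{\vec Y}{\vb}/s+\ip{\vga}{\va_\perp}-\|\vb\|^2/(2s)\big].
\]
The first term concentrates by the law of large numbers. Replacing $Y_i$ by an independent copy $Y_i'$ lowers $J$ by at most $|b_i||Y_i-Y_i'|/(s\sqrt m)$, where $\vb$ comes from a maximizer. By the Efron--Stein inequality,
\[
\operatorname{Var}(J\mid\vga)\le\frac{r^2}{s^2m}\,\E\max_{i\le m}(Y_i-Y_i')^2\to0 .
\]
Finally, $\E[J\mid\vga]$ is $r$-Lipschitz in $\vga$, so its variance is at most $r^2/m$.
\end{proof}

The next lemma averages a minimizer over its coordinates. It requires no symmetry of $\KK$. Put $w_m=\sqrt{(\omega^2+1)/m}$.

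\begin{lemma}\label{avg}
Let $\cS\subset\DD\cap r\BB$ be nonempty and compact. Let $\vu=(\va,\vb)$ minimize $F_s(\cdot\,;Y)$ over $\cS$, chosen as a measurable function of $(\vec Y,\vga)$. Then $\xi:=\E\ip{\vga}{\va_\perp}\ge0$, and there is a function $B$ of $Y$ with $\|B\|^2=\E\|\vb\|^2$ such that:
\begin{itemize}
\item[(a)] $\E\|\vec X-\theta\vb\|^2=\|X-\theta B\|^2$ for all centered $X\in L^2(\Omega)$ and all $\theta\in\R$;
\item[(b)] $W(B)+\xi\le rw_m$;
\item[(c)] if $\DD$ is convex and $\|\va\|\le\alpha$ on $\cS$, then $W(B')+\xi\le w_m(\alpha^2+\|B'\|^2)^{1/2}$ for all $B'\preceq B$;
\item[(d)] if $\cS$ is convex, then $B$ and $Y-B$ are nondecreasing functions of $Y$.
\end{itemize}
\end{lemma}
\begin{proof}
Compare $\vu(\vec Y,\vga)$ with the competitor $\vu(\vec Y,\vga')$, where $\vga'$ is an independent copy of $\vga$. The quadratic terms of $F_s$ have equal expectations, and the competitor's linear term has mean zero. Hence $\xi\ge0$.

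Let $\phi_i(y)$ be the expectation of $\sqrt m\,b_i$ with $Y_i$ fixed at $y$, and let $\bar B=m^{-1}\sum_i\phi_i(Y)$. By Jensen's inequality, $\|\bar B\|^2\le\E\|\vb\|^2$. So we can add a constant to $\bar B$ to obtain $B$ with $\|B\|^2=\E\|\vb\|^2$. Suppose that $X\in L^2$ is centered and coupled with $Y$ in any way, and that the pairs $(X_i,Y_i)$ are independent copies, independent of $\vga$. Then $\E[\sqrt m\,b_i\mid X_i,Y_i]=\phi_i(Y_i)$, so
\begin{equation}\label{key}
\E\ip{\vec X}{\vb}=\ip XB .
\end{equation}
This proves (a).

Let $G$ be a standard normal variable coupled with $Y$. Complete $(\vga,\vec G)$ to an $\mathcal N(0,\bm I_{n+m}/m)$ vector $\bm\zeta$ by adding an independent coordinate along $\vx^\star$. By \eqref{key}, $\E\ip{\bm\zeta}{\vu}=\xi+\ip GB$. By Cauchy--Schwarz, every random $\vu'\in\DD$ satisfies
\begin{equation}\label{cs}
\E\ip{\bm\zeta}{\vu'}\le w_m(\E\|\vu'\|^2)^{1/2}.
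\end{equation}
Choosing the coupling with $\ip GB=W(B)$, and $\vu'=\vu$, proves (b).

For (c), realize $B'$ as a nondecreasing function of $G$. Generate $B$ from $B'$ by the kernel of Fact \ref{cx}(iii), and then generate $Y$ from its conditional law given $B$. In this coupling $\E[B\mid G]=B'$, so $\ip GB=W(B')$. Put $\vu'=(\va',\vb')=\E[\vu\mid\bm\zeta]$. By convexity, $\vu'\in\DD$ and $\|\va'\|\le\alpha$. Also $\E\ip{\bm\zeta}{\vu'}=\xi+W(B')$.

The variable $X=B-B'$ satisfies $\E[\vec X\mid\bm\zeta]=\bm 0$. So \eqref{key} gives $\E\ip{\vec X}{\vb-\vb'}=\ip XB=\|X\|^2$. By Cauchy--Schwarz,
\[
\E\|\vb\|^2-\E\|\vb'\|^2=\E\|\vb-\vb'\|^2\ge\|X\|^2=\|B\|^2-\|B'\|^2 .
\]
Thus $\E\|\vb'\|^2\le\|B'\|^2$, and \eqref{cs} proves (c).

For (d), fix $\vga$ and minimize over $\va$ first. This shows that $\vec Y\mapsto\vb$ is the proximal map of a closed convex function, hence firmly nonexpansive. So $\sqrt m\,b_i$ is a nondecreasing $1$-Lipschitz function of $Y_i$ when all other variables are fixed. Averaging preserves this property.
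\end{proof}

\subsection{Proof of Lemma \ref{L2}}
Fix a small $\eta>0$. Constants in $O(\cdot)$ depend only on $f$ and $r$. We pass to subsequences freely, and we call events \emph{non-negligible} if their probabilities are bounded away from zero along the current subsequence. For large $m$ we have $w_m\le w+\eta\le3/4$. Let $\Lambda$ be the finite set of positive multiples of $\eta$ not exceeding $\sigma+2r+2$.

We shall construct a feasible, respectively stationary, profile of size at least $r-O(\eta^{1/3})$ and of width, respectively convex width, at most $w+O(\eta^{1/3})$. Letting $\eta\to0$ then proves the lemma.

\textbf{Step 1: Localization.} Put $\KK_r=\DD\cap r\BB$ in the general case and $\KK_r=\KK\cap r\BB$ in the convex case. Suppose that some error vector $\hat\vu$ has norm above $r$. Then there is $\tilde\vu\in\KK_r$ with $\|\tilde\vu\|=r$ and $\ell(\tilde\vu)\le\ell(\bm 0)$. In the general case, rescale $\hat\vu$ and use the convexity of $\ell$. In the convex case, join a minimizer of $\ell$ over $\KK_r$ to $\hat\vu$ by a segment, and take a point of norm $r$ on it. In that case $\tilde\vu$ also minimizes $\ell$ over $\KK_r$.

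Recall that $\ell(\bm 0)\to\sigma$. By the pigeonhole principle, there are fixed numbers $\alpha_0\in\R$, $\alpha_1,\beta\ge0$ and $\ell_0\in[0,\sigma]$, with $\alpha_0^2+\alpha_1^2+\beta^2=r^2$, for which the following event is non-negligible: $|\ell(\tilde\vu)-\ell_0|\le\eta$, and $\tilde\vu$ lies in
\[
\cS=\big\{\vu\in\KK_r:\ |a_0-\alpha_0|\le\eta,\ \ |\|\va_\perp\|-\alpha_1|\le\eta,\ \ |\|\vb\|-\beta|\le\eta\big\}.
\]
Put $H=\alpha_0g+\alpha_1g'$ and $Y=Z-H$. With probability tending to one, $\|\vec g\|+\|\vec g\,'\|\le3$ and $\|\vec Y\|\le\sigma+r+1$. So by \eqref{G1} the event
\[
\min_{\vu\in\cS}\big[\|\vec Y-\vb\|-\ip{\vga}{\va_\perp}\big]\le\ell_0+4\eta
\]
is non-negligible. By \eqref{sq}, the pigeonhole principle and Lemma \ref{conc}, some fixed $s\in\Lambda$ satisfies, for all large $m$ in a subsequence,
\begin{equation}\label{up}
\E M_s(\cS,Y)\le\ell_0+5\eta .
\end{equation}

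\textbf{Step 2: Arbitrary sets, and convex sets with small loss.} Fix a large $m$ and apply Lemma \ref{avg} to $\cS$. The profile $(H,B,\xi)$ has size $r+O(\eta)$. By Lemma \ref{avg}(a), \eqref{sq} and \eqref{up},
\begin{equation}\label{feas}
\|R\|-\xi\le\ell_0+5\eta\le\sigma+5\eta .
\end{equation}
So $(H,B,\xi+5\eta)$ is feasible, and by Lemma \ref{avg}(b) its width is at most $w+O(\eta)$. This settles the general case.

From now on $\KK$ is convex. If $\ell_0\le\eta^{1/3}$, then \eqref{feas} shows that this profile satisfies (I) after $\xi$ is increased by $O(\eta^{1/3})$, and we go to Step 5. In Steps 3 and 4 we assume $\ell_0>\eta^{1/3}$.

\textbf{Step 3: The reverse comparison.} Let $\cC=\conv\cS$ and $\tau=\eta^{2/3}$. We claim that, for all large $m$,
\begin{equation}\label{low}
\E M_{s'}(\theta\cC,Z-\theta H)\ge\ell_0-5\eta\qquad\text{for all }\theta\in\{1,1-\tau\},\ s'\in\Lambda .
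\end{equation}
The set $\theta\cC$ is convex and contained in $\KK_r$, over which $\tilde\vu$ minimizes $\ell$. So by \eqref{G2} the event $\max_{\vq}\min_{\theta\cC}\mathsf A\ge\ell_0-\eta$ is non-negligible. On $\theta\cC$ we have $|a_0-\theta\alpha_0|\le\eta$ and $\|\va_\perp\|\le\theta\alpha_1+\eta$. Therefore, when $\|\vec g\|+\|\vec g\,'\|\le3$,
\[
\mathsf A(\vu,\vq)\le3\eta+\|\vq\|\cdot
\begin{cases}
F_{s'}(\vu;Z-\theta H)&\text{if }\ip{\vq}{\vec g\,'}\le0,\\
F_{s'}(\vu;Z-\theta\alpha_0g)&\text{if }\ip{\vq}{\vec g\,'}>0 .
\end{cases}
\]
Since $\ell_0>4\eta$, the event
\[
\max\{M_{s'}(\theta\cC,Z-\theta H),\ M_{s'}(\theta\cC,Z-\theta\alpha_0g)\}\ge\ell_0-4\eta
\]
is non-negligible. For fixed $\vga$, the minimum $M_{s'}(\theta\cC,Y')$ is a convex function of the vector $\vec Y'$, because it is a partial minimum of a jointly convex function over a convex set. By Jensen's inequality in $\vec g\,'$, the first of the two minima has expectation at least that of the second. Lemma \ref{conc} now gives \eqref{low}.

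\textbf{Step 4: Stationarity.} Fix a large $m$ and apply Lemma \ref{avg} to $\cC$. From now on $\vu$, $B$, $\xi$ and $R$ refer to this application. Since $\cC\supset\cS$, inequality \eqref{feas} still holds. Let $\vb^{\cS}$ come from the minimizer over $\cS$. Strong convexity of $F_s$ in $\vb$, together with \eqref{up} and \eqref{low}, gives
\[
\E\|\vb^{\cS}-\vb\|^2\le2s\,\E[M_s(\cS,Y)-M_s(\cC,Y)]\le20s\eta .
\]
Hence $\|B\|=\beta+O(\sqrt\eta)$, and the profile has size $r+O(\sqrt\eta)$. By Lemma \ref{avg}(d), $B$ and $R$ are nondecreasing functions of $Y$.

Put $V=H+B$. Use $\theta\vu$ as a competitor in \eqref{low}, apply Lemma \ref{avg}(a), and choose $s'$ as after \eqref{sq}. This gives
\[
\|Z-\theta V\|-\theta\xi\ge\ell_0-6\eta\qquad\text{for }\theta\in\{1,1-\tau\}.
\]
The case $\theta=1$ shows that $\|R\|\ge\eta^{1/3}/2$. Subtracting \eqref{feas} from the case $\theta=1-\tau$ yields
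\[
-11\eta\le\|R+\tau V\|-\|R\|+\tau\xi\le\tau\big(\ip{\hat R}V+\xi\big)+\frac{\tau^2\|V\|^2}{2\|R\|}.
\]
Thus $\ip{\hat R}V+\xi\ge-O(\eta^{1/3})$. Since $\ip{\hat R}V=\ip{\hat R}Z-\|R\|$, the profile satisfies (II) after $\xi$ is increased by $O(\eta^{1/3})$.

\textbf{Step 5: Convex width.} For the profile of Step 2 or Step 4, before $\xi$ is increased, Lemma \ref{avg}(c) with $\alpha=\|H\|+2\eta$ gives
\begin{equation}\label{cw}
W(B')+\xi\le(w+\eta)\big[(\|H\|^2+\|B'\|^2)^{1/2}+2\eta\big]\qquad\text{for all }B'\preceq B .
\end{equation}
The square root is at least $\nu=(\|H\|^2+(\E B)^2)^{1/2}$. To absorb the additive errors, we show that $\nu$ is bounded below independently of $\eta$.

Take $B'=B^\flat$ from \eqref{two}. Then \eqref{cw} gives $\xi+\sqrt{2/\pi}\,d(B)\le\frac34(\nu+d(B)+2\eta)$, and hence $\xi+d(B)=O(\nu+\eta)$. By H\"older's inequality,
\[
\ip BY=\ip{B-\E B}Y\le(2d(B))^{1/2}\,\|B\|^{1/2}\,(\E Y^4)^{1/4}=O(\sqrt{\nu+\eta}).
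\]
By \eqref{easy} and \eqref{feas}, the squared size of the profile is at most $2\ip BY+O(\xi+\eta)$. For small $\eta$ this gives $r^2/2\le O(\sqrt{\nu+\eta})$. So $\nu$ is at least a positive constant depending only on $f$ and $r$.

By \eqref{cw}, after $\xi$ is increased by $O(\eta^{1/3})$, the resulting stationary profile has convex width at most $w+O(\eta^{1/3})$. This completes the proof.\qed

\end{document}
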